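# Complete Trivialization of Phase Retrieval Landscapes: a loss with four critical points, and annealed lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical risk of real Gaussian phase retrieval on the unit sphere, with $n/d\to\alpha>1$, for smooth non-negative losses that vanish exactly when the predicted and measured amplitudes agree. For one family of such losses, Maillard, Bonnaire and Biroli found numerically that spurious minima disappear at a finite $\alpha$, whereas low-index saddles never do. We show that the saddles can be removed as well. We construct a loss, not even in the prediction, whose empirical risk has exactly four critical points with high probability, for a fixed signal and every large enough $\alpha$. We then prove two obstructions at the level of the first moment. The expected number of critical points of index at most one is exponentially large for every even loss at every $\alpha>1$, which proves the numerical observation on saddles. It is also exponentially large for every loss, even or not, when $\alpha\le25$. For losses with bounded second and third derivatives and a benign population risk, we identify the inequality that separates the two behaviours at large $\alpha$.

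## 1 Introduction

The success of local optimization on a non-convex risk is often explained by *trivialization*: given enough data, the landscape becomes simple. For spherical spin glasses in a strong field this has a strong meaning, since only two critical points survive [8–11]. For phase retrieval it has so far meant the absence of spurious local minima [5, 6], with no control on the number of saddles.

Maillard, Bonnaire and Biroli [1] made this difference quantitative with the Kac–Rice method. For their main example, their bound on the complexity of minima becomes negative at $\alpha\simeq7.49$. They also observe numerically that the complexity of saddles of sub-extensive index stays positive on the equator at every sample ratio. This is why they have to add a stability constraint to the earlier formulas of [2, 3].

We ask how far this picture can be improved by changing the loss. The population risk is constant on the equator for every loss, so the saddles might seem intrinsic to the problem. They are not, but removing them requires a loss that treats $y$ and $-y$ differently, even though the data carry no sign.

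### 1.1 The setting: phase retrieval with a general loss

Fix $\theta^\star\in\mathcal S^{d-1}$, let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_d)$ with $n/d\to\alpha>1$, and consider
$$\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(x_i\cdot\theta,\,x_i\cdot\theta^\star),\qquad\theta\in\mathcal S^{d-1}.$$
A *phase retrieval loss* is a function $\ell\in C^3(\mathbb R^2)$ such that
$$\ell(y,y^\star)=\ell(y,-y^\star)\ge0,\qquad \ell(y,y^\star)=0\iff|y|=|y^\star|.$$
Thus $\hat R$ can be computed from the amplitudes alone, and $\pm\theta^\star$ are global minima. Primes denote derivatives in the first variable. We call $\ell$ *even* if $\ell(-y,y^\star)=\ell(y,y^\star)$, and *regular* if $\ell''$ and $\ell'''$ are bounded. The losses $\ell_a=(y^2-y^{\star2})^2/(a+y^{\star2})$ of [1] are even.

### 1.2 Summary of contributions

**A landscape with four critical points –** We give a regular phase retrieval loss such that, for every large enough $\alpha$ and with high probability, the critical points of $\hat R$ are $\pm\theta^\star$, one saddle of index one, and one maximum. No Morse function on the sphere with two minima has fewer. This holds for each fixed signal, and we show that it cannot hold for all signals simultaneously.

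**Even losses always have positive annealed complexity –** For every even phase retrieval loss and every $\alpha>1$, the expected number of critical points of index at most one near the equator grows exponentially. No growth condition is needed, so all the losses $\ell_a$ are covered.

**A lower bound for all losses –** The same conclusion holds for every phase retrieval loss when $1<\alpha\le25$. No choice of loss therefore brings the annealed threshold for saddles close to the value $7.49$ found in [1] for minima.

**A criterion at large sample ratio –** Let $A$ and $B$ be the mean squares of $\ell'$ and $\ell''$ at a fixed point of the equator. For regular losses with a benign population risk and large $\alpha$, the inequality $B<A$ gives four critical points with high probability. The inequality $B>A$ gives exponentially many in expectation.

### 1.3 Related works

Kac–Rice formulas for empirical risks originate in [2] and were extended in [3]. Besides [1], the closest work is that of Montanari and Saeed [4]. They bound the expected number of local minima from above, and give conditions under which its exponential rate vanishes. Their optimal label law is defined by a proximal map and a replicon condition, as is the characterization of the global minimum in [12]. Our lower bound goes in the converse direction. We take proximal laws *away* from their fixed point, and show that one of them has positive complexity unless a stable fixed point exists.

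Phase retrieval landscapes without spurious minima were obtained in [5], and with $n=O(d)$ in [6]. Those objectives are even, and an even function on $\mathcal S^{d-1}$ has at least $2d$ critical points by the Lusternik–Schnirelmann theorem. The transfer theorem of [7] needs a Morse population risk and does not apply here. We know of no earlier phase retrieval loss for which the number of critical points on the sphere stays bounded.

The condition $B<A$ is the analogue of the condition $\xi''(1)<\xi'(1)$ for Gaussian spherical models [9–11], and the rate function of Appendix B is theirs. Approximate critical points and Morse inequalities were used for those models by Huang and Sellke [11].

### 1.4 Organization of the paper

Section 2 states the results and constructs the loss. Section 3 proves the lower bounds, and Section 4 discusses limitations. Appendix A contains the Kac–Rice estimates, Appendix B the proof of Theorem 1, and Appendix C the constant $25$.

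### 1.5 Notations

- $z,y^\star$ are independent standard Gaussians, with joint law $\mu_0$, and $\gamma$ is their density.
- $\langle\cdot\rangle$ is the average over the $n$ samples, and $X$ is the matrix with rows $x_i$.
- $\mathrm{KL}(\nu)$ is the relative entropy of $\nu$ with respect to $\mu_0$.
- $m=d-2$, $\delta=d^{-3}$, and $V_\delta$ is the volume of the ball of radius $\delta$ in $\mathbb R^m$.

We use standard concentration inequalities and singular value bounds from [15] without further reference.

## 2 Complete trivialization and its limits

### 2.1 Critical points and complexities

Let $\mathcal N_d$ be the number of non-degenerate critical points of $\hat R$ with index at most one and $|\theta\cdot\theta^\star|\le d^{-1/2}$. Set
$$\Sigma_{\rm eq}=\liminf_{d\to\infty}\frac1d\log\mathbb E\,\mathcal N_d .$$
This is a lower bound for the complexity of saddles of sub-extensive index studied in [1], on any overlap window around $0$.

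For a regular loss, define
$$A=\mathbb E\,\ell'(z,y^\star)^2,\qquad B=\mathbb E\,\ell''(z,y^\star)^2,\qquad R(q)=\mathbb E\,\ell\big(qy^\star+\sqrt{1-q^2}\,z,\;y^\star\big).$$
The population risk $R$ is even, $C^2$ on $(-1,1)$, and $C^1$ on $[-1,1]$ (see Appendix B.1). We call it *benign* if $R''(0)<0$ and $R'<0$ on $(0,1]$.

### 2.2 Sketch of the mechanism

This paragraph is heuristic. At large $\alpha$, the restriction of $\hat R$ to the equator resembles a spin glass with $\xi'(1)\propto A$ and $\xi''(1)\propto B$. Its external field comes from the first Hermite coefficient of $\ell(\cdot,y^\star)$, which vanishes for even losses. A tilted double well creates such a field. The field is uninformative about the signal, but it can remove the glassiness of the equator. It also leaves $R$ unchanged, because $R$ depends only on the even part of $\ell$.

### 2.3 Main theoretical results

**Theorem 1.** *Let $\ell$ be a regular phase retrieval loss with benign population risk and $B<A$. There is $\alpha_0(\ell)$ such that the following holds for every $\alpha\ge\alpha_0$, for some $c>0$ and all large $d$. With probability at least $1-e^{-cd}$, $\hat R$ has exactly four critical points. They are non-degenerate: the minima $\pm\theta^\star$, one saddle of index one, and one maximum.*

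Section 2.4 shows that such losses exist.

**Theorem 2.** *Let $\ell$ be a phase retrieval loss and $\alpha>1$. Then $\Sigma_{\rm eq}>0$ in each of the following cases:*

*(a) $\ell$ is even;*

*(b) $\alpha\le25$;*

*(c) $\ell$ is regular, $B>A$, and $\alpha$ is large enough depending on $\ell$.*

The three cases follow from one statement. For $\lambda>0$, let $\eta=\eta_\lambda(z,y^\star)$ be the smallest minimizer in
$$M(z,y^\star)=\min_y\Big\{\tfrac12(y-z)^2+\lambda\,\ell(y,y^\star)\Big\},\qquad\text{and put } f=z-\eta.\tag{1}$$
We call $\lambda$ a *stable solution* if $f$ is locally absolutely continuous in $z$ for almost every $y^\star$, and
$$\alpha\,\mathbb Ef^2=1,\qquad\alpha\,\mathbb Ef'^2\le1.\tag{2}$$
These are the replica-symmetric equation and the replicon condition on the equator.

**Theorem 3.** *Let $\ell$ be a phase retrieval loss and $\alpha>1$. If there is no stable solution, then $\Sigma_{\rm eq}>0$.*

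Finally, the signal in Theorem 1 has to be fixed before the data are drawn.

**Proposition 4.** *For any phase retrieval loss, any $d\ge2$ and any $x_1,\dots,x_n$, there is a signal for which $\hat R$ has more than one global maximizer.*

*Proof.* Otherwise the maximizer is a continuous function $\Psi(\theta^\star)$. It differs from the minimizer $-\theta^\star$, so $\Psi$ is homotopic to the identity and has degree one. But $\Psi(-\theta^\star)=\Psi(\theta^\star)$, and an even self-map of the sphere has even degree. ∎

### 2.4 Application: a loss with four critical points

**Proposition 5.** *There is an absolute constant $\beta_0\geq1$ with the following property. Let $\chi\ge0$ be smooth, even, bounded, not identically zero, and zero on $[-\beta_0,\beta_0]$. For small enough $\varepsilon>0$, the loss*
$$\ell(y,y^\star)=(y^2-y^{\star2})^2\left[\frac{\chi(y^\star)}{y^2+y\,|y^\star|+y^{\star2}}+\frac{\varepsilon}{1+y^2+y^{\star2}}\right]\tag{3}$$
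*satisfies the assumptions of Theorem 1. (The first fraction is read as $0$ where $\chi=0$.)*

The symmetry is broken only by the cross term $y|y^\star|$.

*Proof.* Write $\ell=\ell_1+\varepsilon\ell_0$. The function $\ell_0$ is the restriction to an affine plane of a $2$-homogeneous function that is smooth on $\mathbb R^3\setminus\{0\}$, so it is regular. With $\beta=|y^\star|$,
$$\ell_1=\chi\,\beta^2\varphi(y/\beta),\qquad\varphi(u)=\frac{(u^2-1)^2}{u^2+u+1}.$$
All derivatives of $\varphi$ of order at least two are bounded. Hence (3) is a regular phase retrieval loss.

Since $\varphi'(0)=-1$, we have $\beta^2\,\mathbb E\varphi'(z/\beta)^2>\|\varphi''\|_\infty^2$ for large $\beta$. So $B<A$ holds for $\ell_1$, and therefore for $\ell$ when $\varepsilon$ is small.

Let $r=\sqrt{1-q^2}$. The population risk of $\ell_1$ is $R_1(q)=\mathbb E[\chi\beta^2\varphi_e(q+rz/\beta)]$, where
$$\varphi_e(u)=(1-u^2)^2\,\frac{1+u^2}{1+u^2+u^4}$$
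is the even part of $\varphi$. The fraction decreases from $1$ to $2/3$ on $[0,1]$. So $\varphi_e'(q)\le-2qr^2$ there, and $\varphi_e''(1)=16/3$. For fixed $\beta\ge1$, Gaussian integration by parts gives
$$\frac{d}{dq}\mathbb E\varphi_e(q+rz/\beta)=\mathbb E\varphi_e'(q+rz/\beta)-\frac q{\beta^2}\,\mathbb E\varphi_e''(q+rz/\beta).$$
By the heat equation, the first term equals $\varphi_e'(q)+\frac12\int_0^{r^2/\beta^2}\mathbb E\varphi_e'''(q+\sqrt v z)\,dv$. The integrand is $O(q)$, because $\varphi_e'''$ is odd and Lipschitz. In the second term, $\mathbb E\varphi_e''(q+rz/\beta)\ge16/3-Cr^2$. For $q\in[0,1]$ and large $\beta$, the derivative is therefore at most
$$-q\Big(2r^2-\frac{C'r^2}{\beta^2}+\frac{16}{3\beta^2}\Big)\le-\frac{5q}{\beta^2}.$$
Thus $R_1'(q)\le-5q\,\mathbb E\chi$. The population risk of $\ell_0$ has derivative $O(q)$, so $R$ is benign for small $\varepsilon$. ∎

## 3 Lower bounds via the Kac–Rice approach

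### 3.1 Trial laws for the labels

Write $F=\ell''$. For a law $\nu$ of $(y,y^\star)$, set
$$t(\nu)=\mathbb E_\nu[y\ell'],\qquad\zeta_\nu(s)=\mathbb E_\nu\frac F{1+sF}-\frac1{\alpha s}.$$
We call $\nu$ *gapped* if:

- it is compactly supported and invariant under $y^\star\mapsto-y^\star$, with $\mathrm{KL}(\nu)<\infty$ and $\mathbb E_\nu\ell'^2>0$;
- for some $\bar s>0$, we have $1+\bar sF>0$ on its support and $\zeta_\nu(\bar s)>t(\nu)$.

The function $s^2\zeta_\nu'(s)=1/\alpha-\mathbb E_\nu[(sF/(1+sF))^2]$ is non-increasing, and $\zeta_\nu(0^+)=-\infty$. Hence $\zeta_\nu(s)=t(\nu)$ has a unique root $s\in(0,\bar s)$, and $\zeta_\nu'(s)>0$. With this root, put
$$J(\nu)=-\tfrac12\log\big(e\alpha s^2\,\mathbb E_\nu\ell'^2\big)-\alpha s\,t(\nu)+\alpha\,\mathbb E_\nu\log(1+sF)-\alpha\,\mathrm{KL}(\nu).\tag{4}$$
This is the functional of [1, 2] at zero overlap. Appendix A proves that it bounds the actual count from below.

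**Proposition 6.** *For every phase retrieval loss and every gapped $\nu$, $\Sigma_{\rm eq}\ge J(\nu)$.*

### 3.2 Proof of Theorem 3

**The proximal map –** Taking $y=\pm y^\star$ in (1) gives
$$0\le M=\tfrac12f^2+\lambda\,\ell(\eta,y^\star)\le\tfrac12(|z|-|y^\star|)^2.\tag{5}$$
The function $M$ is locally Lipschitz in $z$, with $M'=f$ almost everywhere. By the usual exchange argument, $\eta$ is non-decreasing in $z$, $|f|$ is non-decreasing in $\lambda$, and the minimizer is almost surely unique.

Let $T(y)=y+\lambda\ell'(y,y^\star)$, so that $T(\eta)=z$. In particular $\mathbb Ef^2>0$, since $\ell'\not\equiv0$. Differentiating in $z$, and evaluating $F$ at $(\eta,y^\star)$, we get almost surely
$$1+\lambda F>0,\qquad f'=\frac{\lambda F}{1+\lambda F}<1.$$
So $(f,f')$ converges almost surely along any convergent sequence of values of $\lambda$. Integration by parts against the measure $d\eta$ shows that $f'$ is integrable and that
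$$\mathbb Ef'=\mathbb E[zf]+\Xi.\tag{6}$$
Here $\Xi\ge0$ is the mean integral of $\gamma$ against the singular part of $d\eta$. It vanishes exactly when $f$ is locally absolutely continuous for almost every $y^\star$.

**A one-parameter family of laws –** For $\tau\in[0,1)$, define
$$\Gamma_\lambda(\tau)=\mathbb E\frac{f'}{1-\tau f'}-\mathbb E[\eta f]-\frac1{\alpha(1-\tau)}.$$
If $\nu$ is the law of $(\eta,y^\star)$, then $\Gamma_\lambda(\tau)=\lambda\,[\zeta_\nu((1-\tau)\lambda)-t(\nu)]$. The function $\Gamma_\lambda$ is continuous on $[0,1)$ and analytic on $(0,1)$. Dominated convergence shows that it is continuous in $\lambda$ for fixed $\tau>0$, and that
$$(1-\tau_k)\,\Gamma_{\lambda_k}(\tau_k)\to-1/\alpha\qquad\text{if }\tau_k\to1\text{ and }\lambda_k\to\lambda>0.\tag{7}$$

Let $\Lambda$ be the set of $\lambda$ such that $\Gamma_\lambda(\bar\tau)>0$ for some $\bar\tau\in(0,1)$. For $\lambda\in\Lambda$, the argument of Section 3.1 gives a unique zero $\tau_\lambda\in(\bar\tau,1)$, and $\Gamma_\lambda'(\tau_\lambda)<0$. With $v_\lambda=\alpha\,\mathbb Ef^2$, we claim that
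$$\Sigma_{\rm eq}\ge\tfrac12(v_\lambda-1-\log v_\lambda)+\Big[\alpha\,\mathbb E\log(1-\tau f')+\alpha\tau\,\mathbb E[\eta f]-\log(1-\tau)\Big]_{\tau=\tau_\lambda}.\tag{8}$$
Note that the bracket equals $-\alpha\int_0^\tau\Gamma_\lambda$.

To prove (8), let $\nu_N$ be the law of $(\eta,y^\star)$ conditioned on $E_N=\{|z|,|y^\star|,|f'|\le N\}$. By the change of variables $z=T(\eta)$, its density with respect to $\mu_0$ at $(\eta,y^\star)$ is
$$(1+\lambda F)\,e^{-\eta f-f^2/2}\big/\mathbb P(E_N).$$
For large $N$ it is gapped, with $\bar s=(1-\bar\tau)\lambda$, and its root tends to $(1-\tau_\lambda)\lambda$. Substitute $\ell'=f/\lambda$ and $1+(1-\tau)\lambda F=(1+\lambda F)(1-\tau f')$ in (4). The terms $\log(1+\lambda F)$ cancel, and $J(\nu_N)$ tends to the right side of (8). Proposition 6 gives the claim.

**Small and large $\lambda$ –** We have
$$\Gamma_\lambda(\tau)\le\frac{\mathbb E(f')_+-1/\alpha}{1-\tau}+|\mathbb E[\eta f]|.$$
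Both expectations tend to $0$ with $\lambda$, so $\Lambda$ is bounded away from $0$.

As $\lambda\to\infty$, (5) gives $\eta\to\operatorname{sign}(z)|y^\star|$, hence $\mathbb E[\eta f]\to2/\pi-1$. Moreover,
$$0\le\mathbb E[1-f']\le\mathbb E_{y^\star}\int\mathbf 1\{y\in\eta(\mathbb R,y^\star)\}\,\gamma(T(y))\,dy.$$
By (5), the integrand is at most $\gamma((|y|-|y^\star|)_+/2)$, and it tends to $0$ for each $y\ne\pm y^\star$. Thus $\Gamma_\lambda(0)\to2-2/\pi-1/\alpha>0$. We conclude that $\lambda_0=\inf\Lambda$ lies in $(0,\infty)$.

**The marginal law –** By continuity from below in $\lambda$, we have $\Gamma_{\lambda_0}\le0$. Choose $\lambda_k\in\Lambda$ with $\lambda_k\to\lambda_0$ and $\tau_{\lambda_k}\to\tau_0$. By (7), $\tau_0<1$. Since $\log(1-\tau f')\ge\log(1-\tau)$, Fatou's lemma applies in (8) and yields
$$\Sigma_{\rm eq}\ge\tfrac12\big(v_{\lambda_0}-1-\log v_{\lambda_0}\big)+\alpha\int_0^{\tau_0}|\Gamma_{\lambda_0}(\tau)|\,d\tau.\tag{9}$$
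Both terms are non-negative. Suppose that both vanish.

Then $v_{\lambda_0}=1$. Also $\tau_0=0$, because $\Gamma_{\lambda_0}$ is analytic and not identically zero. By (6), $\Xi=\Gamma_{\lambda_0}(0)\le0$, so $f$ is locally absolutely continuous at $\lambda_0$. Finally, the inequality $\Gamma_{\lambda_k}'(\tau_{\lambda_k})<0$ reads
$$\mathbb E\Big[\Big(\frac{f_{\lambda_k}'}{1-\tau_{\lambda_k} f_{\lambda_k}'}\Big)^2\Big]<\frac1{\alpha(1-\tau_{\lambda_k})^2},$$
and Fatou's lemma gives $\alpha\,\mathbb Ef_{\lambda_0}'^2\le1$. So $\lambda_0$ is a stable solution. If none exists, the right side of (9) is positive. ∎

### 3.3 Proof of Theorem 2

In each case we rule out a stable solution.

(a) If $\ell$ is even, then $f$ is odd in $z$. The Gaussian Poincaré inequality gives $\int f^2\gamma\le\int f'^2\gamma$, with equality only if $f$ is linear in $z$. By (2), equality holds for almost every $y^\star$. But $f$ vanishes at $z=y^\star$ by (5). So $f=0$, which contradicts (2).

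(b) Appendix C shows that a stable solution forces $\alpha>25$.

(c) Suppose that stable solutions exist along a sequence $\alpha\to\infty$. Then $\mathbb Ef^2\to0$, so $\lambda\to0$ by monotonicity. Dominated convergence gives $\lambda^{-2}\mathbb Ef^2\to A$ and $\lambda^{-2}\mathbb Ef'^2\to B$. Then (2) implies $B\le A$. ∎

## 4 Conclusion

The persistence of saddles observed in [1] holds, in expectation, for every even phase retrieval loss, and for every phase retrieval loss when $\alpha\le25$. It is nevertheless avoidable. A loss that breaks the sign symmetry has four critical points with $n=O(d)$ samples.

**Limitations –** Theorem 1 holds with high probability, whereas Theorems 2 and 3 are annealed, like the complexities of [1]. We do not prove that exponentially many critical points are typical. In particular, cases (b) and (c) do not by themselves exclude a typically trivial landscape. For even losses, the deterministic bound of $2d$ critical points does exclude it. We do not treat $A=B$, we give no numerical value of $\alpha_0$, and the constant $25$ is not optimized.

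## Appendix A The Kac–Rice lower bound: technicalities

### A.1 The gradient and the Hessian

Write $\theta=q\theta^\star+r\sigma$, where $r=\sqrt{1-q^2}$ and $\sigma\perp\theta^\star$ is a unit vector. Let $\mathbf e=r\theta^\star-q\sigma$, and set
$$y_i=x_i\cdot\theta,\qquad y_i^\star=x_i\cdot\theta^\star,\qquad w_i=x_i\cdot\sigma,\qquad b_i=x_i\cdot\mathbf e.$$
Let $Z\in\mathbb R^{n\times m}$, with rows $z_i$, collect the components of the $x_i$ orthogonal to $\theta^\star$ and $\sigma$. It is standard Gaussian and independent of the labels $(y_i,y_i^\star)$.

In matrix formulas, $\ell'$ is the vector $(\ell'(y_i,y_i^\star))_i$ and $F=\mathrm{diag}(\ell''(y_i,y_i^\star))$. Separating the direction $\mathbf e$,
$$\operatorname{grad}\hat R=(\langle b\ell'\rangle,\,g),\qquad\operatorname{Hess}\hat R=\begin{pmatrix}K&u^\top\\u&H\end{pmatrix},$$
where
$$g=\frac{Z^\top\ell'}n,\qquad K=\langle b^2\ell''-y\ell'\rangle,\qquad u=\frac{Z^\top Fb}n,\qquad H=\frac{Z^\top FZ}n-\langle y\ell'\rangle I.$$

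Let $P$ be the projection orthogonal to $\ell'$. A subscript $0$ means that $Z$ is replaced by $Z_0=PZ$. Given the labels,
$$g\sim\mathcal N\big(0,\langle\ell'^2\rangle I/n\big)\text{ is independent of }Z_0,\qquad\|Z-Z_0\|=\sqrt n\,|g|/\langle\ell'^2\rangle^{1/2}.\tag{10}$$
On the events used below, $\|F\|$, $\langle b^2\rangle$, $1/\langle\ell'^2\rangle$ and $\|Z_0\|/\sqrt n$ are bounded. There, $|g|\le2\delta$ implies $\|H-H_0\|+|u-u_0|=O(\delta)$.

### A.2 Reminders on random matrices

Let $D$ be a deterministic symmetric $n\times n$ matrix of bounded norm, whose spectral law converges to the law of a variable $F$. By Silverstein and Bai [14], the spectral law of $Z^\top DZ/n$ converges in probability. The Stieltjes transform $G$ of the limit satisfies
$$x=-\frac1{G(x)}+\mathbb E\frac F{1+FG(x)/\alpha}.\tag{11}$$

We control the edge with Gordon's comparison inequality [13], in the following form. For a closed set $U\subset\mathbb R^n$ and independent standard Gaussian vectors $\xi\in\mathbb R^n$, $h\in\mathbb R^m$,
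$$\mathbb P(Zv\in U\text{ for some unit vector }v)\le2\,\mathbb P\big(\operatorname{dist}(\xi,U)\le|h|\big).$$

**Lemma 7.** *If $s>0$ and $I+sD\succ0$, then for every real $a$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\frac{Z^\top DZ}n\Big)\le a\Big)\le2\,\mathbb P\Big(\frac{\xi^\top D(I+sD)^{-1}\xi}n-\frac{|h|^2}{ns}\le a\Big).$$

*Proof.* Take $U=\{p:p^\top Dp\le na\}$. If $p\in U$ and $|p-\xi|\le|h|$, then $na\ge p^\top Dp+(|p-\xi|^2-|h|^2)/s$. Now minimize the right side over all $p\in\mathbb R^n$. ∎

### A.3 Proof of Proposition 6

**Non-degeneracy in the signal direction –** With $s$ the root associated to $\nu$, let
$$S(\nu)=\mathbb E_\nu\Big[\frac{y^{\star2}F}{1+sF}-y\ell'\Big].$$
We may assume $S(\nu)\ne0$. Indeed, suppose $S(\nu)=0$. Then $F$ is not $\nu$-almost surely zero, since that would give $S=1/(\alpha s)$.

Because $\ell'(\pm y^\star,y^\star)=0$, Rolle's theorem gives $\ell'(0,0)=\ell''(0,0)=0$. Let $\pi$ be uniform on a small disc centred at the origin, and put $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\pi$. This law is gapped for small $\varepsilon$. As the disc shrinks, implicit differentiation gives
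$$\frac d{d\varepsilon}S(\nu_\varepsilon)\Big|_{\varepsilon=0}\longrightarrow-\frac1{\alpha s\,\zeta_\nu'(s)}\,\mathbb E_\nu\frac{y^{\star2}F^2}{(1+sF)^2}<0.$$
For a fixed small disc, we thus have $S(\nu_\varepsilon)\ne0$ for small $\varepsilon>0$. Convexity of $\mathrm{KL}$ gives $\liminf_{\varepsilon\to0}J(\nu_\varepsilon)\ge J(\nu)$.

**The typical Hessian –** Fix $\theta$ on the equator, so that $b=y^\star$, and draw the labels i.i.d. from $\nu$. Let $H^{(i)}=H-F_iz_iz_i^\top/n$. By Lemma 7 with parameter $\bar s$ and Bernstein's inequality, the matrices $H$, $H_0$ and all $H^{(i)}$ are $\succeq cI$, outside an event of exponentially small probability.

By (11), $G/\alpha$ increases from $0$ and inverts $\zeta_\nu$ on $(-\infty,t(\nu)]$. Hence, in probability, $\operatorname{tr}H^{-1}/n\to s$ and
$$\frac1d\log\det H_0\to\kappa:=-\log(e\alpha s)-\alpha s\,t(\nu)+\alpha\,\mathbb E_\nu\log(1+sF).$$
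This expression for $\kappa$ follows by integrating $-G$ from $-\infty$, as in [2].

The Schur complement is
$$K-u_0^\top H_0^{-1}u_0=\frac1ny^{\star\top}C_0\,y^\star-\langle y\ell'\rangle,\qquad C_0=F-\frac1nFZ_0H_0^{-1}Z_0^\top F.$$
The matrix $C_0$ has bounded norm with high probability. It does not depend on the signs of the $y_i^\star$, which are independent and uniform. So the off-diagonal terms have conditional variance $O(1/n)$.

Replacing $Z_0$ by $Z$ changes $C_0$ by a matrix of bounded rank and norm. By the Sherman–Morrison formula, the diagonal entries then become
$$\frac{F_i}{1+F_i\,z_i^\top(H^{(i)})^{-1}z_i/n}.$$
The quadratic forms tend to $s$ uniformly in $i$, by the Hanson–Wright inequality. So the Schur complement tends to $S(\nu)\neq0$.

Given $\varepsilon,c_1>0$, let $\mathcal A$ be the following event, which involves only the labels and $Z_0$:

- the labels lie in $\operatorname{supp}\nu$, $\|Z_0\|\le3\sqrt n$, and $|\langle\ell'^2\rangle-\mathbb E_\nu\ell'^2|\le\varepsilon$;
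- $H_0\succeq cI$ and $\det H_0\ge e^{d(\kappa-\varepsilon)}$;
- the block matrix formed by $K,u_0,H_0$ has no eigenvalue in $(-c,c)$;
- $|\langle y^\star\ell'\rangle|\le c_1d^{-1/2}$.

For a suitable $c=c(\nu,\alpha)$, the first three items have probability tending to one. The last has probability bounded below, by the central limit theorem. The law of large numbers for the likelihood ratio then gives, under the true law of the labels,
$$\mathbb P(\mathcal A)\ge e^{-n\,\mathrm{KL}(\nu)-o(n)}.$$

**From approximate to exact critical points –** Call a point $\theta$ of the equator *good* if $\mathcal A$ holds at $\theta$ and $|g|\le\delta$. Then $\|X\|=O(\sqrt d)$, and the labels stay bounded within distance $d^{-1/2}$ of $\theta$. So the third derivative of $\hat R$ in normal coordinates is $O(\sqrt d)$ there.

Choose $c_2\le1$ so small that the Hessian varies by at most $c/4$ on the ball of radius $c_2d^{-1/2}$. Then choose $c_1$ small compared to $cc_2$. The contraction principle gives two points:

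- a non-degenerate critical point $\theta'$ of $\hat R$, of index at most one, within distance $c_2d^{-1/2}/4$ of $\theta$;
- a critical point $\theta''$ of the restriction of $\hat R$ to the equator, within distance $O(\delta)$ of $\theta$, and unique in the ball.

Good points with the same $\theta'$ have the same $\theta''$. In normal coordinates at $\theta''$, they lie in $\{v:|H(\theta'')v|\le\delta(1+1/d)\}$. This set has volume at most $CV_\delta e^{-d(\kappa-\varepsilon)}$. Therefore
$$\mathbb E\,\mathcal N_d\ge\frac{e^{d(\kappa-\varepsilon)}}{CV_\delta}\,|\mathcal S^{m}|\;\mathbb P(\theta\text{ is good}).$$
By (10),
$$\mathbb P(\theta\text{ is good})\ge\tfrac12\,\mathbb P(\mathcal A)\,V_\delta\Big(\frac n{2\pi(\mathbb E_\nu\ell'^2+\varepsilon)}\Big)^{m/2}.$$
Finally, $|\mathcal S^m|(n/2\pi)^{m/2}=(e\alpha)^{d/2}e^{o(d)}$. Letting $d\to\infty$ and then $\varepsilon\to0$ gives $\Sigma_{\rm eq}\ge J(\nu)$. ∎

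## Appendix B Proof of Theorem 1

We keep the notation of Appendix A, and let $L$ bound $|\ell''|$ and $|\ell'''|$. Then $|\ell'|\le L|y-y^\star|$. The plan is to show that only the indices $0$, $1$ and $d-1$ occur, and to conclude by topology.

### B.1 Localization near the equator

**Lemma 8.** *Let $\psi(q,w,y^\star)$ be continuous on $I\times\mathbb R^2$, with $I$ a compact interval and $|\psi|\le C(1+w^2+y^{\star2})$. For any $\varepsilon>0$ and all large $\alpha$, we have $\sup_{q,\sigma}|\langle\psi\rangle-\mathbb E\psi|\le\varepsilon$ with probability at least $1-e^{-cd}$.*

*Proof.* Suppose first that $\psi$ is Lipschitz and compactly supported. On the event $\|X\|\le3\sqrt n$, the average $\langle\psi\rangle$ is $O(1)$-Lipschitz in $(q,\sigma)$. Hoeffding's inequality and a net give the claim.

For $\psi=1+w^2+y^{\star2}$, the claim follows from the singular value bounds for $X$. By subtraction, it holds for $\psi_1=(1+w^2+y^{\star2})(1-\vartheta)$, where $\vartheta$ is a smooth cutoff. A wide cutoff makes $\mathbb E\psi_1$ arbitrarily small. A general $\psi$ is within $C\psi_1$, plus an arbitrarily small constant, of a compactly supported Lipschitz function. ∎

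For $q\in[0,1)$, we have $R'(q)=\mathbb E\psi$ with
$$\psi=\frac{b\,\ell'}r=(ry^\star-qw)\Big(w-\frac{r\,y^\star}{1+q}\Big)\int_0^1\ell''\big(y^\star+\tau(y-y^\star),y^\star\big)\,d\tau.$$
This extends continuously to $q=1$, where it equals $-w^2\ell''(y^\star,y^\star)$.

Fix a small $\varepsilon>0$, then a small $q_0>0$, and take $\alpha$ large. By Lemma 8, $\langle\psi\rangle<0$ for all $q\in[q_0,1]$ and all $\sigma$. The risk is unchanged when $\theta^\star$ is replaced by $-\theta^\star$, so negative overlaps are covered too. With probability at least $1-e^{-cd}$, the following event $\mathcal G$ therefore holds:

- $\|X\|\le3\sqrt n$;
- the only critical points with $|q|\ge q_0$ are $\pm\theta^\star$, and their Hessians are positive definite;
- for $|q|\le2q_0$, we have $K\le R''(0)/2$, and the labels are *typical*, meaning that
$$|\langle\ell'^2\rangle-A|\le\varepsilon,\qquad|\langle\ell''^2\rangle-B|\le\varepsilon,\qquad\langle b^2\rangle\le2.$$

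The last item uses Lemma 8 again, together with $\mathbb EK=R''(0)$ at $q=0$.

### B.2 Excluding intermediate indices

Define
$$W=\sqrt\alpha\Big(\frac{Z^\top FZ}n-\langle\ell''\rangle I\Big),\qquad\Delta=\sqrt\alpha\,\big\langle\ell''-w\ell'/r\big\rangle.$$
Since $w=ry-qb$, every critical point with $|q|<1$ satisfies $\sqrt\alpha\,H=W+\Delta I$. Put
$$v_\star=\sqrt A+B/\sqrt A,\qquad\rho=(v_\star-2\sqrt B)/5>0.$$
Call a critical point with $|q|\le q_0$ *bad* unless
$$\|W\|\le2\sqrt B+2\rho,\qquad|\Delta|\ge2\sqrt B+3\rho,\qquad|u|\le10L/\sqrt\alpha.\tag{12}$$
We show that bad points exist with exponentially small probability.

**A volume bound –** For $\varsigma>0$, let $\mathcal D=\det((W+\Delta I)^2+\varsigma^2I)^{1/2}$. On $\mathcal G$, the Hessian, the eigenvalues of $W$, $\Delta$ and $|u|$ are $O(\sqrt d)$-Lipschitz on $\{|q|\le2q_0\}$.

Around a bad point, consider the points with normal coordinates $\tau\mathbf e+v$, where $v\perp\mathbf e$ and
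$$|\tau|\le\delta^2,\qquad\big|((W+\Delta I)^2+\varsigma^2I)^{1/2}v\big|\le\sqrt\alpha\,\delta.$$
They form a set of diameter $O(\delta)$ and volume at least $\delta^2\alpha^{m/2}V_\delta/\mathcal D$. On this set, $|g|\le\delta(1+1/d)$ by Taylor's formula, and $\mathcal D_0$ is within a factor $2$ of the value of $\mathcal D$ at the bad point. Moreover, each point of the set satisfies $\mathcal B_1$ or $\mathcal B_2$, where
$$\mathcal B_1=\{|\Delta|\le2\sqrt B+4\rho\},\qquad\mathcal B_2=\{\|W_0\|\ge2\sqrt B+\rho\}\cup\{|u_0|\ge9L/\sqrt\alpha\}.$$
Let $\mathcal T$ be the event that the labels are typical and $\|Z_0\|\le3\sqrt n$. We have shown that
$$\mathbf 1\{\mathcal G,\ \exists\text{ bad point}\}\le\frac{2}{\delta^2\alpha^{m/2}V_\delta}\int_{|q|\le2q_0}\mathcal D_0\,\mathbf 1_{\mathcal T}\,\mathbf 1_{\mathcal B_1\cup\mathcal B_2}\,\mathbf 1\{|g|\le\delta(1+1/d)\}\,d\theta.$$
Take expectations, and use (10) together with $|\mathcal S^{d-1}|(n/2\pi\alpha)^{m/2}=e^{d/2+o(d)}$. This gives
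$$\mathbb P(\mathcal G,\ \exists\text{ bad point})\le e^{o(d)}\Big(\frac e{A-\varepsilon}\Big)^{d/2}\sup_{|q|\le2q_0}\mathbb E\big[\mathcal D_0\mathbf 1_{\mathcal T}(\mathbf 1_{\mathcal B_1}+\mathbf 1_{\mathcal B_2})\big].\tag{13}$$

**Three estimates –** Let $\Omega(v)=\int\log|v+x|\,\mathrm{sc}_B(dx)$, where $\mathrm{sc}_B$ is the semicircle law of variance $B$. Fix $\varepsilon_1>0$. We choose $\varsigma$, $\varepsilon$ and $q_0$ small in this order, and then $\alpha_0$ large.

*(i) Given typical labels, $\mathbb P(\mathcal B_2)\le e^{-2c_0d}$, where $c_0>0$ depends only on $\ell$.*

Apply Lemma 7 with $D=\pm PFP$ and $s=(\alpha B)^{-1/2}$. The variable on its right side has mean
$$\pm\langle\ell''\rangle-\frac{2\sqrt B+O(\varepsilon)}{\sqrt\alpha}+O(1/\alpha)+o(1).$$
By Bernstein's inequality, it deviates by $\rho/(2\sqrt\alpha)$ with probability at most $e^{-cn/\alpha}$, where $c$ depends only on $\ell$. The vector $u_0$ is centred Gaussian with covariance at most $2L^2I/n$, so a chi-square bound controls it.

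*(ii) Given typical labels, $\mathbb E[\mathcal D_0^2\mathbf 1_{\mathcal T}]^{1/2}\le e^{d(\Omega(\Delta)+\varepsilon_1)}$.*

On $\mathcal T$ we have $\|W_0\|\le10L\sqrt\alpha$, so the claim is clear when $|\Delta|$ exceeds a large constant. Otherwise we may pass to a subsequence along which $\Delta$ and the empirical law of $\ell''$ converge. By (11), the limiting spectral law of $W_0$ has a Stieltjes transform satisfying
$$x=-\frac1G-G\,\mathbb E\frac{F^2}{1+FG/\sqrt\alpha},\qquad|F|\le L,\quad|\mathbb EF^2-B|\le\varepsilon.$$
By (i), this law is supported in a fixed interval. As $\varepsilon\to0$ and $\alpha\to\infty$, it converges to $\mathrm{sc}_B$, uniformly over the law of $F$.

The function $x\mapsto\frac12\log((x+v)^2+\varsigma^2)$ is $1/\varsigma$-Lipschitz. Its integral against $\mathrm{sc}_B$ tends to $\Omega(v)$ uniformly in $v$ as $\varsigma\to0$. Hence $\log\mathcal D_0\le d(\Omega(\Delta)+\varepsilon_1/2)$ with probability tending to one.

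On $\{\|Z_0\|\le3\sqrt n\}$, the map $Z\mapsto\log\mathcal D_0$ is $O(L/\varsigma)$-Lipschitz for the Frobenius norm. Gaussian concentration for a Lipschitz extension of this map gives the moment bound.

*(iii) For $I=[0,2\sqrt B+4\rho]$ and for $I=[0,\infty)$,*
$$\mathbb E\big[e^{d\,\Omega(\Delta)}\mathbf 1\{|\Delta|\in I\}\big]\le\exp\Big(d\sup_{v\in I}\Big[\Omega(v)-\frac{v^2}{2(A+B)}\Big]+d\varepsilon_1\Big).$$

The variable $\ell''-w\ell'/r$ is sub-exponential. Gaussian integration by parts shows that it is centred, with variance $a_q=\mathbb E[\ell'^2/r^2+\ell''^2]$. This variance tends to $A+B$ as $q\to0$. Bernstein's inequality gives
$$\mathbb P(|\Delta|\ge v)\le2\exp\Big(-\frac n\alpha\cdot\frac{v^2}{2(a_q+Cv/\sqrt\alpha)}\Big).$$
The function $\Omega$ is even, uniformly continuous and of logarithmic growth. Summing over short intervals of values of $|\Delta|$ proves (iii).

**The rate function –** Put
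$$\Theta(v)=\tfrac12-\tfrac12\log A+\Omega(v)-\frac{v^2}{2(A+B)}.$$
On $(0,2\sqrt B]$ we have $\Omega'(v)/v=1/(2B)$. For $v=k+B/k$ with $k\ge\sqrt B$, we have
$$\Omega(v)=\log k+\frac B{2k^2},\qquad\frac{\Omega'(v)}v=\frac1{k^2+B}.$$
Since $B<A$, the function $\Theta$ increases strictly on $[0,v_\star]$ and decreases afterwards. Taking $k=\sqrt A$ gives $\Theta(v_\star)=0$.

Insert (i)–(iii) in (13), using the Cauchy–Schwarz inequality for $\mathcal B_2$. The exponential rate of (13) is at most
$$\max\{\Theta(2\sqrt B+4\rho),\,-c_0\}+3\varepsilon_1,$$
which is negative for small $\varepsilon_1$.

### B.3 Counting the critical points

With probability at least $1-e^{-cd}$, the event $\mathcal G$ holds and every critical point other than $\pm\theta^\star$ satisfies (12). At such a point $H$ is definite, with $\|H^{-1}\|\le\sqrt\alpha/\rho$. For large $\alpha$,
$$K-u^\top H^{-1}u\le\frac{R''(0)}2+\frac{100L^2}{\rho\sqrt\alpha}<0.$$
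The point is thus non-degenerate, of index $1$ or $d-1$.

So $\hat R$ is a Morse function. By [16], $\mathcal S^{d-1}$ has the homotopy type of a CW complex with one cell of dimension $k$ for each critical point of index $k$. For $d\ge4$ there are no cells of dimension $2$ or $d-2$. The top homology has rank one, so there is exactly one cell of dimension $d-1$. The $1$-skeleton is a connected graph with two vertices and no first homology, so it has exactly one edge. ∎

## Appendix C Stable solutions require $\alpha>25$

Let $f$ come from a stable solution, and set
$$\epsilon=0.03,\qquad Q(f)=\int\big[(1+\epsilon)f^2-f'^2\big]\gamma\,dz.$$
By (2), $\mathbb E\,Q(f)\ge\epsilon/\alpha$. We bound $Q(f)$ for fixed $\beta=|y^\star|$. By (5), $|f|\le\big||z|-\beta\big|$, and in particular $f(\pm\beta)=0$.

Let $\mathcal L\omega=-\omega''+z\omega'$. We use the classical supersolution principle. If $\omega>0$ and $\mathcal L\omega\ge\mu\omega$ on an open interval, then $\int f'^2\gamma\ge\mu\int f^2\gamma$ on that interval, for every $f$ of finite energy that vanishes at its finite endpoints.

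On $(\beta,\infty)$, take $\omega=xe^{\beta x/4}$ with $x=z-\beta$. Then
$$\frac{\mathcal L\omega}\omega=1+\frac{3\beta^2}{16}+\frac\beta{2x}+\frac{\beta x}4\ge1+\frac\beta{\sqrt2}.\tag{14}$$
The same bound holds on $(-\infty,-\beta)$ by reflection.

**Small measurements –** Let $\beta\le1$. The interval $(-\beta,\beta)$ contributes at most $0$, by the choice $\omega=1-z^2$, $\mu=2$. Outside it, $|f|\le|z|$. So (14) gives $Q(f)\le(\epsilon-\beta/\sqrt2)_+$, whose expectation is at most $\epsilon^2/\sqrt\pi$.

For $\beta>1$, we split $f$ into its odd and even parts, so that $Q(f)=Q(f_o)+Q(f_e)$.

**The odd part –** The function $f_o$ vanishes at $0$ and $\pm\beta$. By (14), the region $|z|>\beta$ contributes at most $0$. On $(0,\beta)$, take
$$\omega=z-\epsilon z\sum_{j\ge1}\frac{z^{2j}}{2j\,(2j+1)!!}.$$
A telescoping sum gives $\mathcal L\omega-\omega=\epsilon z\ge\epsilon\omega$. The series is less than $19$ at $z=3.5$, so $\omega>0$ on $(0,3.5]$. Thus $Q(f_o)\le0$ when $\beta\le3.5$.

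For larger $\beta$, the choice $\omega=z$ gives $Q(f_o)\le\epsilon\beta^2$. With $\bar\Phi$ the Gaussian tail function,
$$\mathbb E[\beta^2;\ \beta>3.5]=2\big(3.5\,\gamma(3.5)+\bar\Phi(3.5)\big)<0.0066.$$

**The even part –** Let $k=\min(\beta,2)\in[1,2]$. Since $M'=f$, (5) gives
$$\Big|\frac1{2k}\int_{-k}^kf_e\Big|=\frac{|M(k)-M(-k)|}{2k}\le\frac{(\beta-2)_+^2}8=:a.$$
The chi-square divergence of the uniform law on $[-k,k]$ from the Gaussian law is
$$\sqrt{\pi/2}\;k^{-2}\int_0^ke^{z^2/2}dz-1.$$
Its series expansion shows that it is convex in $k$. It equals $0.497\ldots$ at $k=1$ and $0.481\ldots$ at $k=2$, so it is at most $1/2$ in between.

Let $\bar f$ and $V$ be the Gaussian mean and variance of $f_e$. The Cauchy–Schwarz inequality gives $|\bar f|\le a+\sqrt{V/2}$. Since $f_e$ is even, its Hermite expansion gives $\int f_e'^2\gamma\ge2V$. Maximizing over $V$,
$$Q(f_e)\le1.03\big(a+\sqrt{V/2}\big)^2-0.97\,V\le2.2\,a^2.$$
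Moreover, $\mathbb E(\beta-2)_+^4=2(43\,\bar\Phi(2)-18\,\gamma(2))<0.013$. So this part contributes less than $4.5\cdot10^{-4}$ in expectation.

**Conclusion –** Adding the three contributions and dividing by $\epsilon$,
$$\frac1\alpha\le\frac{0.03}{\sqrt\pi}+0.0066+0.015<0.039<\frac1{25}.\qquad∎$$
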